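# Lexicographical separation and mean values in symmetric spaces of non-positive curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in a simply connected Riemannian symmetric space of non-positive curvature, any geodesically convex set, closed or not, can be separated lexicographically from any outside point, in the normal coordinates at that point. Equivalently, such a set contains the Riemannian mean of every integrable function with values in it. In particular, the Karcher mean of finitely many positive definite matrices is reached from them by finitely many weighted geometric means of two matrices, with weights depending on the data. The separation and mean value theorems fail on some real analytic Hadamard manifolds of each dimension $n\ge3$, with curvature arbitrarily close to $-1$. Applications concern extreme points, Jensen's inequality and surrogate subdifferentials.

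## §0. Introduction

Our purpose is to determine how far convex analysis without topological assumptions, based on lexicographical separation, survives in curved spaces.

Martínez-Legaz [10] proved that any convex set $G\subset R^n$ can be separated from an outside point by an orthogonal matrix, in the lexicographical order. Martínez-Legaz and Singer [11] extended this to two sets, and built on it a duality theory for vector optimization which needs no regularity conditions. They also deduced that the mean value of an integrable function with values in $G$ belongs to $G$ itself, and not only to $\overline G$ ([11], first paper, theorem 4.2).

On a Hadamard manifold, for instance on the space of positive definite matrices, segments are replaced by geodesics and the mean value by the Riemannian center of mass [8]. This center is known to lie in the *closure* of the convex hull of the data; see Sturm [12], Bhatia and Holbrook [3], Goodwin, Lewis, López-Acedo and Nicolae [5], and Afsari [1], who has a finer result in constant curvature. Groisser [6] proposed membership in a suitably defined convex hull as a basic requirement on a center of mass.

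The closure cannot simply be dropped. Berger [2] pointed out how little is known about the convex hull of three points, and Lytchak and Petrunin [9] showed that, for generic metrics in dimension at least three, it is not closed unless the points lie on one geodesic. Nor do the Euclidean proofs apply: a convex set need not be convex in normal coordinates, and there may be no totally geodesic hypersurfaces on which to argue by induction. As far as we know, the question whether the mean belongs to the hull itself has been settled only in constant curvature and in dimension two.

We shall prove that it does in every symmetric Hadamard manifold. In fact, a mean with positive weights lies in the relative interior of the hull (theorem 3.1). This gives the separation and mean value theorems for all convex subsets of these spaces (theorem 3.2). Without symmetry both theorems can fail (theorem 4.1), and the corresponding separation of *two* convex sets fails already for $2\times2$ matrices (example 4.1). Finally, we shall give some applications (§5); two of them have content even for compact sets and smooth functions.

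The main work is done in §2, where we compute certain convex hulls in free nilpotent Lie algebras. The passage to a graded nilpotent model is borrowed from the theory of local controllability (see Sussmann [13]).

## §1. Preliminaries. Means and separation

For $\alpha,\beta\in R^n$ we write $\alpha<_L\beta$ if $\alpha\neq\beta$ and the first non-zero coordinate of $\beta-\alpha$ is positive.

**Theorem 1.1** ([10]; [11], first paper, theorem 1.1). *If $K\subset R^n$ is convex and $0\notin K$, there is a linear isometry $v$ of $R^n$ with $v(X)<_L0$ for all $X\in K$.*

Throughout, $M$ is a Hadamard manifold of dimension $n$, that is, a complete simply connected Riemannian manifold of non-positive sectional curvature. It is *symmetric* if the geodesic reflection at each point is an isometry. We denote by $\log_x:M\to T_xM$ the inverse of $\exp_x$, and by $y\#_ty'$ $(0\le t\le1)$ the geodesic from $y$ to $y'$. We write $\#$ for $\#_{1/2}$.

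A set is *convex* if it is stable under all the operations $\#_t$. The smallest convex set containing $S$ is denoted by $\operatorname{conv}S$. It consists of the points obtained from $S$ by finitely many of these operations; no closure is taken. For a subset $D$ of a vector space, $\operatorname{co}D$ is the linear convex hull and $\operatorname{cone}D=\operatorname{co}(R_+D)$.

A measurable map $f$ from a probability space $(\Omega,\mu)$ into $M$ is *integrable* if its distance to a fixed point is integrable. Its *mean* is the unique $x\in M$ such that
$$\int_\Omega\log_xf\,d\mu=0 \tag{1.1}$$
(see [8], [12]). The mean of $y_1,\dots,y_k$ with weights $\lambda_i>0$, $\sum\lambda_i=1$, is the minimizer of $\sum\lambda_id(\cdot,y_i)^2$.

**Proposition 1.1.** *For any $G\subset M$ and $x\in M$, the following are equivalent:*

1°. *There is a linear isometry $v:T_xM\to R^n$ such that*
$$v(\log_xy)<_L0\qquad(y\in G). \tag{1.2}$$

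2°. *There is a linear operator $v:T_xM\to R^n$ satisfying (1.2).*

3°. *$x$ is not the mean of an integrable map with values in $G$.*

4°. *$x$ is not a weighted mean of finitely many points of $G$.*

*Proof.* Clearly 1°⇒2° and 3°⇒4°. Since 4° says that $0\notin\operatorname{co}\log_xG$, theorem 1.1 gives 4°⇒1°.

2°⇒3°. We use the argument of [11]. If $f$ takes values in $G$, the first component of $v\circ\log_x\circ f$ which does not vanish almost everywhere is $\le0$ almost everywhere. Its integral is negative, so (1.1) fails. ∎

Now let $E$ be a finite-dimensional vector space with a smooth operation $(t,X,Y)\mapsto X\#_tY$ satisfying
$$0\#_tY=tY,\qquad X\#_t0=(1-t)X. \tag{1.3}$$
An example is $T_xM$, with the operation transported by $\log_x$. The word "convex" and the symbol conv will refer to this operation. The closure of a convex set is convex, and a convex set containing $0$ is stable under multiplication by numbers in $[0,1]$.

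**Lemma 1.1.** *Let $D\subset E$ be convex, with $0\in\overline D$, and let $X\in\operatorname{int}\operatorname{cone}D$. Then $\varepsilon X\in\operatorname{int}D$ for all small $\varepsilon>0$. In particular, if $\operatorname{cone}D=E$, then $0\in\operatorname{int}D$.*

*Proof.* Choose $X_1,\dots,X_r\in R_+D$ with $X\in\operatorname{int}\operatorname{co}\{X_j\}$. On a small closed ball $B(X,\rho)$ there are positive affine functions $\theta_j$ with $\sum\theta_j(Y)=1$ and $\sum\theta_j(Y)X_j=Y$. For small $\varepsilon$ we have $\varepsilon X_j\in\overline D$, so there are $Y_j\in D$ within $\varepsilon^2$ of $\varepsilon X_j$. For $Y\in B(X,\rho)$ put
$$Z_1=Y_1,\qquad Z_j=Z_{j-1}\#_{t_j}Y_j,\qquad t_j=\frac{\theta_j(Y)}{\theta_1(Y)+\dots+\theta_j(Y)}.$$
Then $Z_r\in D$ depends continuously on $Y$. By (1.3) and Taylor's formula, $Z_r=\varepsilon Y+O(\varepsilon^2)$, uniformly in $Y$. Hence, by Brouwer's theorem, the range of $Y\mapsto Z_r/\varepsilon$ contains $B(X,\rho/2)$ for small $\varepsilon$. ∎

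## §2. Convex hulls in free nilpotent Lie algebras

Let $X*Y=\log(e^Xe^Y)$ be the Campbell–Hausdorff series. In a nilpotent Lie algebra we define
$$X\#_tY=X*\big(t((-X)*Y)\big)=\tfrac X2*\Big(t\big((-\tfrac X2)*Y*(-\tfrac X2)\big)\Big)*\tfrac X2 . \tag{2.1}$$
This operation satisfies (1.3) and commutes with homomorphisms. The last expression changes sign with $(X,Y)$, so only brackets of odd length occur. The expansion begins
$$X\#_tY=(1-t)X+tY-\frac{t(1-t)}{12}\big([X,[X,Y]]+[Y,[Y,X]]\big)+\cdots. \tag{2.2}$$

Let $L=\bigoplus_{j\ge1}L_j$ be the free Lie algebra over a finite-dimensional space $V=L_1$. For odd $m$, put
$$N_m=L_1\oplus L_3\oplus\dots\oplus L_m\subset L/L_{>m}.$$
This space is stable under (2.1). The projection $N_m\to N_{m-2}$ maps the convex hull of a set onto the convex hull of its image. The *dilations*, which multiply $L_j$ by $s^j$ $(s>0)$, preserve the operation. A functional on $L_m$ will be extended by zero on the other summands.

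Since $L_m$ is central in $L/L_{>m}$,
$$(X+Z)\#_t(Y+Z')=X\#_tY+(1-t)Z+tZ'\qquad(Z,Z'\in L_m). \tag{2.3}$$
If $m\ge5$, $X,Y\in V$ and $w\in L_{m-2}$, then (2.2) gives $(2X)\#(2w)=X+w-\frac16\operatorname{ad}_X^2w$ in $N_m$. Applying (2.2) once more, we obtain
$$\big((2X)\#(2w)\big)\#Y=X\#Y+\tfrac12w-\tfrac1{48}K(X,Y)w, \tag{2.4}$$
where
$$K(X,Y)=4\operatorname{ad}_X^2+\operatorname{ad}_Y^2+\operatorname{ad}_Y\operatorname{ad}_X-2\operatorname{ad}_X\operatorname{ad}_Y .$$

We begin with two free generators $a,b$. An element has *bidegree* $(p,q)$ if it is homogeneous of degree $p$ in $a$ and of degree $q$ in $b$; its *weight* is then $p-q$. Let $H_m\subset N_m$ be the convex hull of the ray $R_+a$ and of all bihomogeneous elements of $N_m$ of negative weight.

**Proposition 2.1.** *A linear functional on $N_m$ which is non-negative on $H_m$ is a multiple of the coefficient of $a$.*

*Proof.* Write $A=\operatorname{ad}_a$ and $B=\operatorname{ad}_b$. The set $H_m$ is invariant under the automorphisms
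$$\delta_{s,r}:\ a\mapsto sa,\quad b\mapsto rb\qquad(s>0,\ r\ne0).$$
It contains the whole span $N_m^-$ of the elements of negative weight. Indeed, $N_m^-$ is stable under (2.1), so we may apply lemma 1.1 in $N_m^-$ and then dilate.

We use induction on $m$. The case $m=1$ holds because $Rb\subset H_1$. Suppose the assertion is true for $m-2$ and false for $m$. A functional violating it has a non-zero part on $L_m$. Taking leading terms under $\delta_{s,s}$ and then under $\delta_{1,r}$, we get a functional $\varphi\ne0$, non-negative on $H_m$ and supported on one bidegree $(p,q)$ with $p+q=m$. As $N_m^-\subset H_m$, we have $p>q$. Invariance under $\delta_{1,-1}$ shows that $q$ is even, and bidegree $(m,0)$ does not occur. Thus
$$q\ge2,\qquad p\ge3,\qquad m\ge5 .$$

We pass to the quotient by $L_m\cap\ker\varphi$. The component of degree $m$ becomes a line $Rz$, where $z$ has bidegree $(p,q)$ and $\varphi(z)=1$. Let $H$ be the *closure* of the image of $H_m$. It is convex, and $\varphi\ge0$ on it. We shall use three facts.

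(i) *For each bihomogeneous $w\in L_{m-2}$ there is $\zeta\in R$ with $a+w+\zeta z\in H$.*

By the induction hypothesis, $\operatorname{int}\operatorname{cone}H_{m-2}$ is the open half-space where the coefficient of $a$ is positive. By lemma 1.1, $\varepsilon(a+w)\in H_{m-2}$ for some $\varepsilon>0$. Since $w$ has positive degree in $b$, a suitable $\delta_{1/\varepsilon,r}$ takes this point to $a+w$. We then lift it to $H_m$.

(ii) *If $w\in L_{m-2}$ and $Rw\subset H$, then $\varphi$ vanishes on $A^2w$, $B^2w$, $ABw$ and $BAw$.*

Apply (2.4) to all multiples of $w$, with $X,Y\in\{0,a,b\}$. This gives $\varphi(K(X,Y)w)=0$. The pairs $(a,0)$ and $(b,0)$ deal with $A^2w$ and $B^2w$. The pairs $(a,b)$ and $(b,a)$ then give $\varphi((BA-2AB)w)=\varphi((AB-2BA)w)=0$.

(iii) *Let $f\in H$ be the sum of $a$ and of terms of weight one and degree $\ge3$. Then the substitution $\sigma_f:a\mapsto f,\ b\mapsto b$ maps $H$ into itself.*

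The substitution acts identically in degree $m$, so it is defined on the quotient. It preserves weights, and hence the image of $N_m^-$. Also $\sigma_f(sa)=sf=\delta_{s,1/s}f\in H$ for $s>0$. So it maps the generators of $H$ into $H$.

Now we prove that $H$ contains every $w$ of bidegree $(p-2,q)$, $(p,q-2)$ or $(p-1,q-1)$, with the possible exception of the last bidegree when $(p,q)=(3,2)$. Let $f=a+w+\zeta z\in H$ be as in (i).

*Bidegree $(p-2,q)$.* If $s^{p-2}r^q=1$ and $s\to0$, then $\delta_{s,r}f=sa+w+s^2\zeta z\to w$.

*Bidegree $(p,q-2)$.* Here $w$ has weight $\kappa=p-q+2\ge3$, and $s^{-\kappa}\delta_{s,1/s}f\to w$ as $s\to\infty$.

*Bidegree $(p-1,q-1)$.* We first show that $w+\zeta z\in H$. If $p-q\ge3$, this point is the limit of $s^{q-p}\delta_{s,1/s}f$ as $s\to\infty$. If $p-q=1$ and $m>5$, then (iii) applies. Moreover $\sigma_fw=w$, since any further terms have degree at least $2m-5>m$. Therefore
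$$\sigma_f^{\,j}(a)=a+j(w+\zeta z)\in H\qquad(j=1,2,\dots),$$
and we divide by $j$ and let $j\to\infty$. In both cases, since $p\ne q$, we can let $sr\to0$ with $s^{p-1}r^{q-1}=1$. Then $\delta_{s,r}(w+\zeta z)=w+sr\zeta z\to w$.

The space $L_m$ is spanned by the images of $L_{m-2}$ under $A^2,B^2,AB,BA$. So (ii) yields $\varphi=0$, a contradiction, unless $(p,q)=(3,2)$.

Assume finally that $(p,q)=(3,2)$, and put $e_j=A^jb$. The component of bidegree $(3,2)$ is spanned by $[e_0,e_3]$ and $[e_1,e_2]$. By the first case above and (ii), $\varphi$ vanishes on
$$A^2[e_0,e_1]=A[e_0,e_2]=[e_1,e_2]+[e_0,e_3]. \tag{2.5}$$
Hence $c:=\varphi([e_0,e_3])=\varphi([e_2,e_1])$ is non-zero. By (2.1),
$$b\#_sa=b+s\,\frac{B}{1-e^{-B}}\big((-b)*a\big)+O(s^2). \tag{2.6}$$
By the Campbell–Hausdorff formula through degree five (see [4]), the components of $(-b)*a$ of bidegrees $(1,0)$, $(2,1)$, $(3,1)$, $(3,2)$ are, respectively,
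$$a,\qquad-\tfrac1{12}e_2,\qquad0,\qquad\tfrac1{360}[e_0,e_3]-\tfrac1{120}A[e_0,e_2].$$
No weight greater than one occurs in our quotient of $N_5$. So (2.5) and (2.6) give
$$f:=\lim_{s\to0}\delta_{1/s,s}(b\#_sa)=a-\tfrac1{12}e_2+\tfrac c{360}z\in H, \tag{2.7}$$
whence $c>0$. The point $f'=\delta_{1,-1}f=a+\frac1{12}e_2+\frac c{360}z$ belongs to $H$ as well. Furthermore,
$$\sigma_f(e_2)=[f,[f,b]]=e_2-\tfrac1{12}\big([e_2,e_1]+A[e_2,e_0]\big)=e_2-\tfrac c{12}z .$$
By (iii), $H$ therefore contains
$$\sigma_f(f')=a+\Big(\frac2{360}-\frac1{144}\Big)cz=a-\frac c{720}z .$$
But $\varphi$ is negative at this point, a contradiction. ∎

We return to an arbitrary finite-dimensional $V$.

**Proposition 2.2.** *Assume that $\operatorname{cone}\{a_1,\dots,a_k\}=V$. Then, for every odd $m$, the convex hull $D_m$ of the rays $R_+a_1,\dots,R_+a_k$ is all of $N_m$.*

*Proof.* For $m=1$ this is the hypothesis. Let $m\ge3$ and $D_{m-2}=N_{m-2}$. Since $D_m$ is invariant under dilations, it is enough, by lemma 1.1, to prove that $\operatorname{cone}D_m=N_m$. Otherwise some non-zero functional is non-negative on $D_m$. Its part $\varphi$ on $L_m$ is non-zero by the induction hypothesis, and is non-negative on $D_m$ by dilation. We shall show that $\varphi=0$.

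Let $X\in L_j$, with $j\le m-2$ odd. Lifting $X$ and $-X$ to $D_m$ and dilating, we find, for $\theta\in R$, elements
$$\theta X+Z_\theta\in D_m,\qquad Z_\theta\in L_m,\quad Z_\theta=O(|\theta|^{m/j}). \tag{2.8}$$

*The case $m=3$.* For $\xi\in V$ and $\varepsilon\in R$, formulas (2.2), (2.3) and (2.8) give
$$\varepsilon\,\varphi([a_i,[a_i,\xi]])+\varepsilon^2\varphi([\xi,[\xi,a_i]])\le O(|\varepsilon|^3).$$
The first coefficient must vanish, and so $\varphi([\xi,[\xi,a_i]])\le0$ for all $i$. As the $a_i$ generate $V$ as a cone, $\varphi([\xi,[\xi,\eta]])=0$ for all $\xi,\eta\in V$. The trilinear form $\varphi([\cdot,[\cdot,\cdot]])$ is thus alternating, and it vanishes by the Jacobi identity.

*The case $m\ge5$.* Fix $i$ and $\xi\in V$. We first claim that
$$\varphi(a_i\#\varepsilon\xi)=O(\varepsilon^{(m+1)/2})\qquad(\varepsilon\downarrow0). \tag{2.9}$$
For $Y$ in the two-generator space of proposition 2.1, let $Y_\varepsilon\in N_m$ be its image under $a\mapsto a_i$, $b\mapsto\varepsilon\xi$. Consider the set of those $Y$ for which there are $Z_\varepsilon\in L_m$ with
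$$Y_\varepsilon+Z_\varepsilon\in D_m,\qquad Z_\varepsilon=o(\varepsilon^{m/2}). \tag{2.10}$$
This set is convex, by (2.3), and it contains $R_+a$. It also contains every $Y$ of bidegree $(p,q)$ with $p<q$. Indeed, if $p+q<m$ we use (2.8) with $\theta=\varepsilon^q$, noting that $qm/(p+q)>m/2$; if $p+q=m$ we take $Z_\varepsilon=-Y_\varepsilon$. Thus (2.10) holds for all $Y\in H_m$.

Write $\varphi(Y_\varepsilon)=\sum_q\varepsilon^q\varphi_q(Y)$, where $\varphi_q$ is supported on bidegree $(m-q,q)$. If the first non-zero $\varphi_q$ had $q<m/2$, it would be non-negative on $H_m$ by (2.10), contrary to proposition 2.1. Hence $\varphi_q=0$ for $q<m/2$, and $Y=a\#b$ gives (2.9).

Now let $w\in L_{m-2}$. Apply (2.4) with $X=a_i$, $Y=\varepsilon\xi$, and $\theta w$ in place of $w$. By (2.3), (2.8) and (2.9),
$$\theta\,\varphi\big(K(a_i,\varepsilon\xi)w\big)\le C\big(\varepsilon^{(m+1)/2}+|\theta|^{m/(m-2)}\big) \tag{2.11}$$
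for small $\varepsilon\ge0$ and small $\theta$ of either sign. Taking $\varepsilon=0$, we get $\varphi(\operatorname{ad}_{a_i}^2w)=0$. Next take $\theta=\pm\varepsilon^{m/2-3/4}$. The right-hand side of (2.11) is then $o(\varepsilon|\theta|)$, so
$$\varphi([\xi,[a_i,w]])=2\varphi([a_i,[\xi,w]]).$$
By linearity, this holds with any $\eta\in V$ in place of $a_i$. Interchanging $\xi$ and $\eta$, we conclude that $\varphi([\xi,[\eta,w]])=0$. These brackets span $L_m$, so $\varphi=0$. ∎

## §3. Separation of a convex set and a point in symmetric spaces

**Theorem 3.1.** *Let $M$ be a symmetric Hadamard manifold, and let $x$ be the mean of $y_1,\dots,y_k\in M$ with positive weights. Then*
$$x\in\operatorname{conv}\{y_1,\dots,y_k\}. \tag{3.1}$$
*Moreover, $x$ is an interior point of this hull, relative to the smallest complete connected totally geodesic submanifold containing $y_1,\dots,y_k$.*

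*Proof.* Put $G=\operatorname{conv}\{y_i\}$. We recall why $x\in\overline G$: otherwise its metric projection onto $\overline G$ would be strictly nearer to each $y_i$, whereas $x$ minimizes $\sum\lambda_id(\cdot,y_i)^2$.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the decomposition of the Lie algebra of the isometry group determined by the reflection $s_x$ at $x$ (see [7], chapter IV). Identify $T_xM$ with $\mathfrak p$ so that $\exp_xX=e^{X/2}x$. The geodesics through $\exp_xX$ are the curves $e^{X/2}e^{tZ/2}x$, with $Z\in\mathfrak p$. The Cartan map $gx\mapsto gs_xg^{-1}s_x$ sends $\exp_xY$ to $e^Y$, and these curves to $e^{X/2}e^{tZ}e^{X/2}$. Hence, near $0$, the operation transported by $\log_x$ is given by the convergent series (2.1).

Let $a_i=\log_xy_i$, and let $V$ be their span. Since $\sum\lambda_ia_i=0$ with all $\lambda_i>0$, we have $\operatorname{cone}\{a_i\}=V$. Let $\pi:L\to\mathfrak g$ be the homomorphism extending the inclusion of $V$, and let
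$$\mathfrak s=\pi(L_1\oplus L_3\oplus\cdots)\subset\mathfrak p .$$
This is a Lie triple system, so $S=\exp_x\mathfrak s$ is complete and totally geodesic ([7], chapter IV, §7). In particular $S$ is convex. Thus $D=\log_xG$ is a convex subset of $\mathfrak s$, with $0\in\overline D$.

We claim that $\operatorname{cone}D=\mathfrak s$. If not, there is a functional $\ell\ne0$ on $\mathfrak s$ which is non-negative on $\overline D$. Let $m$ be the least odd number such that $\varphi=\ell\circ\pi|_{L_m}\ne0$.

Any $Y\in D_m$ arises from some points $c_ja_{i_j}$, $c_j\ge0$, by finitely many operations $\#_t$ in $N_m$. For small $\varepsilon>0$ the points $\varepsilon c_ja_{i_j}$ belong to $\overline D$. Performing the same operations on them in $\mathfrak s$, we obtain a point of $\overline D$ of the form
$$\varepsilon\pi(Y_1)+\varepsilon^3\pi(Y_3)+\dots+\varepsilon^m\pi(Y_m)+O(\varepsilon^{m+1}),$$
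where the $Y_j\in L_j$ are the components of $Y$. The value of $\ell$ at this point is $\varepsilon^m\varphi(Y)+O(\varepsilon^{m+1})$. Hence $\varphi\ge0$ on $D_m$, which contradicts proposition 2.2 and proves the claim.

By lemma 1.1, $G$ contains a neighbourhood of $x$ in $S$. Finally, a complete connected totally geodesic submanifold containing the $y_i$ contains $G$, and therefore $S$. ∎

**Theorem 3.2.** *For any subset $G$ of a symmetric Hadamard manifold $M$, the following are equivalent:*

1°. *$G$ is convex.*

2°. *For each $x\notin G$ there is a linear isometry $v:T_xM\to R^n$ with $v(\log_xy)<_L0$ for all $y\in G$.*

3°. *As in 2°, with a linear operator $v$.*

4°. *$G$ contains the mean of every integrable map with values in $G$.*

*Proof.* Statements 2°, 3°, 4° are equivalent by proposition 1.1. If 1° holds, then by theorem 3.1 no point outside $G$ is a weighted mean of finitely many points of $G$, and proposition 1.1 gives 2°. Finally, 4°⇒1°, since $y\#_ty'$ is the mean of $y,y'$ with weights $1-t,t$. ∎

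**Remark 3.1.** a) Symmetry is not needed for (3.1) when the $a_i$ span $T_xM$, since lemma 1.1 then applies directly. Nor is it needed when they span a line. So theorem 3.2 holds on every Hadamard surface.

b) In constant curvature $\mathfrak s=V$, and §2 is not needed. In general the hull can have much larger dimension than $V$. The role of proposition 2.2 is to show that it surrounds $x$ in all the additional directions.

## §4. Limits of the separation theorem

A point $x$ of a convex set $C$ is *extreme* if $C\setminus\{x\}$ is convex.

**Theorem 4.1.** *Let $n\ge3$ and $0<\varepsilon<1$.*

a) *There is a real analytic Hadamard manifold of dimension $n$, with sectional curvatures in $[-1-\varepsilon,-1+\varepsilon]$, containing three points whose mean $x$, with equal weights, lies outside their convex hull. This hull cannot be separated from $x$ as in (1.2).*

b) *There is a $C^\infty$ Hadamard manifold with the same dimension and curvature bounds in which an extreme point of a compact convex set is the mean of three other points of that set.*

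*Proof.* Let $g_H$ be the hyperbolic metric of curvature $-1$ on $R^{n-1}$, in normal coordinates $u$, and put
$$u^j=\Big(\cos\frac{2\pi j}3,\ \sin\frac{2\pi j}3,\ 0,\dots,0\Big)\qquad(j=1,2,3).$$
For a), let
$$\rho(u)=\big((3u_1^2u_2-u_2^3)^2+u_3^2+\dots+u_{n-1}^2\big)e^{-|u|^2},$$
which vanishes exactly on the three lines $Ru^j$. For b), let $\rho\ge0$ be smooth, equal to $1$ outside a compact set, and zero exactly on the three segments $[0,u^j]$. In both cases $\rho$ and its first two covariant derivatives are bounded. On $R^{n-1}\times R$ consider
$$g_\eta=dz^2+\cosh^2z\;e^{-2\eta\rho(u)\tanh z}\,g_H . \tag{4.1}$$
The metric $g_0$ is hyperbolic, and
$$g_\eta-g_0=(e^{-2\eta\rho\tanh z}-1)(g_0-dz^2).$$
With respect to $g_0$ we have $\nabla dz=\tanh z\,(g_0-dz^2)$. It follows that $g_\eta-g_0$ and its first two covariant derivatives are $O(\eta)$, uniformly. So, for small $\eta>0$, the metric $g_\eta$ is complete and has the required curvature bounds.

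Let $x=(0,0)$ and $y_j=(u^j,0)$. On the set $T=\{z=0,\ \rho=0\}$, the metrics $g_\eta$ and $g_0$ agree to first order. The coordinate segments from $x$ to the $y_j$ are therefore geodesics, and $\sum\log_xy_j=0$. Thus $x$ is the mean of the $y_j$.

Along any unit speed geodesic of $g_\eta$,
$$z''=\Big(\tanh z-\frac{\eta\rho(u)}{\cosh^2z}\Big)(1-z'^2). \tag{4.2}$$
So $z$ is concave wherever it is negative, which shows that $C=\{z\ge0\}$ is convex. Suppose that a geodesic segment in $C$ meets $\{z=0\}$ at one of its interior points. There $z=z'=0$, while $z\ge0$ and $z''\le z$ on the segment. By Gronwall's inequality $z\equiv0$, and then (4.2) shows that the segment lies in $T$.

A geodesic contained in $T$ cannot pass from one of the three lines to another. Hence
$$G=\{z>0\}\cup\{y_1,y_2,y_3\}$$
is convex. Since $x\notin G$, part a) follows, its last assertion by proposition 1.1. In case b), no geodesic in $T$ has $x$ as an interior point. So $x$ is extreme in the intersection of $C$ with the closed unit ball about $x$, and this set contains the $y_j$. ∎

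The theorem of [11] on two convex sets has no such counterpart in normal coordinates, even in a symmetric space and at a common boundary point.

**Example 4.1.** Let $M=\mathbb H^2\times R$, which is, up to scale, the space of real positive definite $2\times2$ matrices. Let $\gamma$ be a complete geodesic through $o\in\mathbb H^2$, with unit tangent $\tau$ and unit normal $\nu$ at $o$. Put $x=(o,0)$, $a=(\tau,0)$, $b=(\nu,1)$, and
$$G_1=\{(y,s)\mid s\ge d(y,\gamma)\},\qquad G_2=\{\exp_xt(a+b)\mid t>0\}.$$
Both sets are convex. They are disjoint, because a point $(y,t)\in G_2$ satisfies
$$\sinh d(y,\gamma)=\frac{\sinh(\sqrt2\,t)}{\sqrt2}>\sinh t .$$
But $2a,2b\in\log_xG_1$, while their midpoint $a+b$ lies in $\log_xG_2$. So no linear operator separates $\log_xG_1$ from $\log_xG_2$ lexicographically.

## §5. Applications

The real symmetric, or complex Hermitian, positive definite matrices of a given order form a symmetric Hadamard manifold. Its geodesics are the weighted geometric means (see [3])
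$$P\#_tQ=P^{1/2}(P^{-1/2}QP^{-1/2})^tP^{1/2}\qquad(0\le t\le1). \tag{5.1}$$
In this case (3.1) reads as follows.

**Theorem 5.1.** *Let $P_1,\dots,P_k$ be positive definite matrices of the same order, and let $\lambda_i>0$. Their Karcher mean, that is, the positive definite solution $X$ of*
$$\sum_i\lambda_i\log(X^{-1/2}P_iX^{-1/2})=0,$$
*is obtained exactly from $P_1,\dots,P_k$ by finitely many operations (5.1).*

The number of operations and their parameters depend on the data; our proof gives no uniform bound for this number.

Next we characterize extreme points. By theorem 4.1 b), the characterization can fail without symmetry, even for compact sets.

**Theorem 5.2.** *Let $G$ be a convex subset of a symmetric Hadamard manifold, and let $x\in G$. The following are equivalent:*

1°. *$x$ is an extreme point of $G$.*

2°. *There is a linear isometry $v$ with $v(\log_xy)<_L0$ for all $y\in G\setminus\{x\}$.*

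3°. *Every integrable map into $G$ with mean $x$ equals $x$ almost everywhere.*

*Proof.* For 1°⇒2°, apply theorem 3.2 to $G\setminus\{x\}$. If 3° fails for $f$, then the restriction of $f$ to $\{f\ne x\}$, with the normalized measure, still has mean $x$; so 2° fails, by proposition 1.1. For 3°⇒1°, consider maps with two values. ∎

A function $h:M\to(-\infty,+\infty]$ is *convex* if its epigraph is convex in $M\times R$. Jensen's inequality is known for lower semicontinuous convex functions [12]. In symmetric spaces we can remove the semicontinuity assumption and determine what equality implies.

**Theorem 5.3.** *Let $M$ be a symmetric Hadamard manifold, and let $h:M\to(-\infty,+\infty]$ be convex.*

a) *If $f$ and $h\circ f$ are integrable and $x$ is the mean of $f$, then $h(x)\le\int h\circ f\,d\mu$.*

b) *If $x$ is the mean of $y_1,\dots,y_k$ with weights $\lambda_i>0$ and $h(x)=\sum\lambda_ih(y_i)<+\infty$, then $h$ is affine on every geodesic segment in $\operatorname{conv}\{y_1,\dots,y_k\}$.*

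*Proof.* a) The manifold $M\times R$ is symmetric. Outside a null set, $(f,h\circ f)$ takes values in the epigraph of $h$, and its mean is $(x,\int h\circ f\,d\mu)$. Apply theorem 3.2.

b) The set $K=\operatorname{conv}\{(y_i,h(y_i))\}$ lies in the epigraph. By theorem 3.1, $(x,h(x))$ is a relative interior point of $K$. So, given $(y,s)\in K$, we have $(x,h(x))=(y,s)\#_t(y',s')$ for some $(y',s')\in K$ and $0<t<1$. Then
$$h(x)\le(1-t)h(y)+th(y')\le(1-t)s+ts'=h(x),$$
whence $s=h(y)$. Thus the graph of $h$ over $\operatorname{conv}\{y_i\}$ is the convex set $K$, which proves b). ∎

Finally, we turn to vector optimization. Let $h:M\to\overline R^{\,r}$, where $\overline R=[-\infty,+\infty]$, and put
$$A_h(x)=\{y\in M\mid h(y)\le h(x),\ h(y)\ne h(x)\}.$$
Following the second paper of [11], call a linear operator $v:T_xM\to R^n$ a *surrogate subgradient* of $h$ at $x$ if $x$ is a Pareto minimum of $h$ on $\{y\mid v(\log_xy)\ge_L0\}$. This amounts to (1.2) with $G=A_h(x)$.

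**Theorem 5.4.** *Let $M$ be a symmetric Hadamard manifold. If $A_h(x)$ is convex, then $h$ has a surrogate subgradient at $x$ which is an isometry. For $r=1$, surrogate subgradients exist at all points if and only if $h$ is quasi-convex, that is,*
$$h(y\#_ty')\le\max\{h(y),h(y')\}\qquad(y,y'\in M,\ 0\le t\le1).$$

*Proof.* The first assertion is theorem 3.2, since $x\notin A_h(x)$. If $r=1$ and $h$ is quasi-convex, all the sets $A_h(x)$ are convex. Conversely, if the inequality fails at $x=y\#_ty'$, then $x$ is a mean of two points of $A_h(x)$, and proposition 1.1 excludes a surrogate subgradient at $x$. ∎

**Remark 5.1.** On the manifold of theorem 4.1 a), let $h$ be $0$ on the convex hull of the three points and $+\infty$ elsewhere. Then $h$ is convex, but it violates Jensen's inequality and has no surrogate subgradient at their mean. So symmetry cannot be omitted from theorems 5.3 a) and 5.4.
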